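# Multi-Robot Informative Path Planning on Transects: The Time That Accuracy Must Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of robots crossing a transect can plan more informative paths by planning for longer. How much time does a given accuracy require? Cao, Low, and Dolan proposed dynamic programs for the entropy and mutual information criteria on squared exponential fields. Their analysis, which assumes that variance reduction is submodular, gives loss $\epsilon$ in time roughly $\chi^{O(\ell\sqrt{\log(1/\epsilon)})}$. Here $\chi$ is the number of joint moves per column and $\ell$ is the length-scale along the transect.

This paper proves a lower bound for all algorithms, on transects where each robot has two admissible locations per column. Under the Exponential Time Hypothesis, time $\chi^{O(\ell\log^{1-\delta}(1/\epsilon))}$ is impossible for every $\delta>0$. This holds for both criteria and every fixed noise level, even with one robot and arbitrarily weak correlation along the transect. Dynamic programming with a longer memory nearly matches the bound. So the optimal power of $\log(1/\epsilon)$ in the exponent is $1$ rather than $1/2$. The proof lays out sampling locations whose joint entropy tests a subset-sum equation in $B$ binary choices, using only $B^{1+\delta}$ locations and $B^{1+\delta}$ bits of accuracy.

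**Keywords:** informative path planning, Gaussian process, maximum-entropy sampling, Exponential Time Hypothesis

## 1. Introduction

In transect sampling, $k$ robots cross a strip of $n$ columns, and each takes one measurement per column. The field is modeled by a Gaussian process (GP). The paths should maximize either the entropy of the measurements or their mutual information with the unobserved locations. With $\chi$ joint moves per column, exhaustive search examines $\chi^n$ paths.

Extending [12], Cao, Low, and Dolan [3] proposed the algorithms MEPP$(m)$ and M$^2$IPP$(m)$, which take $\chi^{m+1}$ and $\chi^{2m+1}$ time up to polynomial factors. They bound the loss of the first by

$$[k(n-m)]^2\log\Big(1+\frac{e^{-(m+1)^2/\ell^2}}{\eta(1+\eta)}\Big),\tag{1}$$

where $\eta$ is the noise-to-signal ratio and $\ell$ is the horizontal length-scale, measured in columns. Their bound for the second differs only in the polynomial prefactor. By these bounds, $m=O(\ell\sqrt{\log(kn/\epsilon)})$ gives loss $\epsilon$.

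The proofs of these bounds use the locations only through their horizontal distances. They also use submodularity of variance reduction, which [3] invokes as a property of many practical cases. This leaves a question:

> Without that assumption, what is the best trade-off between time and loss that any planner can achieve?

Known complexity results do not answer it. Maximizing entropy [10] or mutual information [11] is NP-hard for general covariance matrices. Ohsaka [14] proved that the entropy problem is already hard for arrowhead matrices, whose off-diagonal entries lie in one row and column. It is polynomial when the covariance or its inverse is tridiagonal [1, 6]. Recent work proves hardness for a variance-based planning problem [8] and for a kernel-based diversity measure in the plane [5]. None of these results bounds the time in terms of accuracy and length-scale when the kernel is fixed and each robot takes one measurement per column.

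The contributions of this paper are:

- A lower bound of $\chi^{\ell\log^{1-o(1)}(1/\epsilon)}$ on the time of every entropy planner, under the Exponential Time Hypothesis, and a nearly matching upper bound (Section 3).
- A proof that exact planning is NP-hard for one robot with two choices per column, at every fixed length-scale and noise level (Section 3).
- The same results for mutual information, where the upper bound needs a window of only $m+1$ columns (Section 4).

The admissible locations in these results vary from column to column. Section 5 discusses this restriction.

## 2. Background

### 2.1 Transect Sampling Task

In a *two-choice transect*, each robot has a *slot* of two admissible locations in each of the $n$ columns. The $2kn$ locations are distinct, have rational heights, and form the domain $\mathcal D$. The paths $x=x_{1:n}$ select one location from every slot, so $\chi=2^k$. The remaining locations are denoted by $u=u_{1:n}$.

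For $k=1$, this is the task of [3] on a fine grid from which all but two cells per column have been removed. Paths are *$\epsilon$-optimal* if their objective is within $\epsilon$ of the maximum. We write $|\mathcal I|$ for the bit length of the input, including $\epsilon$.

### 2.2 Gaussian Process-Based Anisotropic Field

We use the squared exponential model of [3], with unit signal variance and each coordinate measured in units of its own length-scale. Column $i$ then has abscissa $i/\ell$, and the measurements have covariance

$$\Sigma_{pq}=e^{-|p-q|^2/2}+\eta\,\mathbf 1[p=q].$$

Their entropy is $H(Z_x)=\frac12\log\det(2\pi e\,\Sigma_x)$, where a set as a subscript denotes a principal submatrix. Throughout, $\eta>0$ and $\ell_0>0$ are arbitrary fixed rationals, and $\ell\ge\ell_0$ is rational. Implied constants may depend on $\eta$ and $\ell_0$.

### 2.3 Exponential Time Hypothesis

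By the sparsification lemma [7], the Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in $2^{o(\nu)}$ time. We use it only in this form.

## 3. Entropy-Based Path Planning

**An upper bound.** MEPP$(m)$ uses dynamic programming to maximize

$$H_m(x)=\sum_{j=1}^n H(Z_{x_j}\mid Z_{x_{j-m:j-1}}),$$

where indices below $1$ are omitted. The standard conjugation method of Combes and Thomas [4] bounds its loss without any submodularity assumption.

**Theorem 1 (Time Complexity).** *For $0<\epsilon\le1$ and a suitable*
$$m=O\big(\ell\sqrt{\log(2+k\ell)}\,\log(2kn/\epsilon)\big),$$
*MEPP$(m)$ finds $\epsilon$-optimal paths in $\chi^{m+1}|\mathcal I|^{O(1)}$ time.*

The proof is in Appendix A.1.

**A lower bound.** The main result shows that this exponent is nearly the best possible.

**Theorem 2 (Hard Transects).** *Fix $\delta\in(0,1)$. Let $L$ be a sufficiently large integer, and let $\log(k\ell)\le L^{1-\delta}$. Every 3-CNF formula with at most $k\ell L^{1-\delta}$ clauses can be converted into a two-choice transect with $k$ robots, length-scale $\ell$, and $n=\lfloor \ell L\rfloor$ columns, with the following property. If the formula is satisfiable, then a satisfying assignment can be read off any $2^{-L}$-optimal paths.*

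*The conversion takes time polynomial in $k$, $\ell$, $L$, and the bit length of $\ell$. The heights are multiples of $2^{-L}$ of polynomial magnitude.*

The proof is in Appendices A.2–A.4. In particular, exact planning is NP-hard for every fixed $k$, $\ell$, and $\eta$.

**Corollary 3 (Lower Bound).** *Assume ETH. Fix $\delta\in(0,1)$ and integers $k_0\ge1$ and $\beta_1,\beta_2\ge0$. Consider instances with $k=k_0L^{\beta_1}$ and $\ell=\ell_0L^{\beta_2}$.*

*(a) No algorithm finds $2^{-L}$-optimal paths in $\chi^{O(\ell L^{1-\delta})}|\mathcal I|^{O(1)}$ time.*

*(b) If $\beta_1+\beta_2\ge1$, the same time is impossible for the constant loss $\epsilon=1$, with $L=\Theta(\log n)$. This holds even if all locations lie on a regular grid with $n^{O(1)}$ rows.*

*(c) For fixed $k$ and $\ell$, no algorithm that is given $m$ attains the loss bound (1) in $2^{O(m^{2-\delta})}|\mathcal I|^{O(1)}$ time. No algorithm finds optimal paths in $2^{O(n^{1-\delta})}|\mathcal I|^{O(1)}$ time.*

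The proof is in Appendix A.5. There are two main implications.

First, when $k$, $\ell$, and $n$ grow polynomially in $L=\log_2(1/\epsilon)$, the best worst-case time is $2^{k\ell L^{1\pm o(1)}}$. The exponential cost of correlation along the transect, which [3] observed for its own algorithms, applies to every planner.

Second, for fixed $k$ and $\ell$, the guarantee (1) costs $2^{m^{2-o(1)}}$ time. No redesign of the dynamic program can deliver it in $\chi^{O(m)}$ time on all two-choice transects.

**Idea of the construction.** We build an *adder*: a set of locations with $B$ optional *terminals*, whose entropy penalizes the squared error of a subset-sum equation. For this we make the inverse covariance, restricted to the terminals and one root, almost an arrowhead matrix. The passage from arrowhead matrices to subset sums, through the maximum of $e^{\mu z}(1-z)$, is Ohsaka's [14].

The new work is to realize such a matrix with the fixed kernel at nearly linear cost. Chains of locations connect the terminals to the root in a recursive layout, like the H-trees of circuit design [13]. Nearby terminals would ordinarily interact far more strongly with each other than with the root, and these interactions must be cancelled. Two facts make this possible.

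- At a right-angle bend of a chain, the route through the corner and the route skipping it contribute with opposite signs. Moving the corner therefore sets one chosen entry of the inverse to zero.
- Across a long chain, the inverse has almost rank one. One cancellation therefore isolates two entire subtrees from each other.

Each junction then acts like a microwave combiner with isolated inputs [15].

## 4. Mutual Information-Based Path Planning

The mutual information criterion satisfies

$$I(Z_x;Z_u)=H(Z_x)+H(Z_u)-H(Z_{\mathcal D}),\tag{2}$$

and the last term does not depend on the paths. Since $x_i$ determines $u_i$, the sum $H_m(x)+H_m(u)$ can be maximized with a window of $m+1$ columns.

**Theorem 4 (Mutual Information).** *Theorem 1 holds for mutual information, with the planner that maximizes $H_m(x)+H_m(u)$. Theorem 2 and Corollary 3 also hold for mutual information, with the same instances. In Corollary 3(c), the bound (1) may be replaced by that of [3, Theorem 4].*

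The proof is in Appendix B. The two criteria thus have the same worst-case complexity at the precision of our bounds.

## 5. Discussion

The lower bound needs admissible locations that vary along the transect, and for $k>1$ each robot has its own slot. An unobstructed regular grid is specified by a handful of numbers, and we prove no hardness for that case.

The results are asymptotic, with large constants. They do not conflict with the good performance of small $m$ in the experiments of [3].

A factor $L^{o(1)}$ remains between the upper and lower exponents. In particular, we do not decide whether $\epsilon^{-\Omega(1)}$ time is necessary for fixed $k$ and $\ell$.

## 6. Conclusion

On two-choice transects and under ETH, finite-memory dynamic programming has a nearly optimal exponent for both criteria. That exponent is essentially the product of the number of robots, the length-scale along the transect, and the number of bits of accuracy. A square-root dependence on the last factor requires further assumptions on the instance.

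## Appendix A. Entropy-Based Path Planning

### A.1 Proof of Theorem 1

Let $z\ge1$, $\kappa=\pi/(2\ell z)$, and $f(t)=e^{-t^2/(2\ell^2)}\cosh(\kappa t)$. The Fourier transform

$$\hat f(\omega)=\sqrt{2\pi}\,\ell\, e^{\ell^2(\kappa^2-\omega^2)/2}\cos(\ell^2\kappa\omega)$$

is nonnegative for $|\omega|\le z/\ell$. By Poisson summation, the Toeplitz matrix $[f(i-j)]$ has symbol $\sum_j\hat f(\omega+2\pi j)\ge-O(\ell e^{-z^2/2})$. This is at least $-\eta/k$ for some $z=O(\sqrt{\log(2+k\ell)})$.

Fix paths $x$, and let $i_p$ be the column of $p\in x$. Each column has $k$ locations of $x$, so $[f(i_p-i_q)]+\eta I\succeq0$. Taking the entrywise product with the matrix of vertical correlations gives

$$[\Sigma_{pq}\cosh(\kappa(i_p-i_q))]\succeq0.$$

This matrix is the symmetric part of $V\Sigma_xV^{-1}$, where $V=\operatorname{diag}(e^{\kappa i_p})$.

Principal submatrices and Schur complements inherit a positive semidefinite symmetric part, and both operations commute with diagonal conjugation. So, for $i<j$, the covariance of $(Z_{x_i},Z_{x_j})$ given $Z_{x_{i+1:j-1}}$ stays positive semidefinite when its off-diagonal blocks are multiplied by $\cosh(\kappa(j-i))$. Its $k$ canonical correlations are therefore at most $1/\cosh(\kappa(j-i))$, and

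$$I(Z_{x_i};Z_{x_j}\mid Z_{x_{i+1:j-1}})\le k\log\coth(\kappa(j-i)).$$

By the chain rule, $H_m(x)-H(Z_x)$ is the sum of these terms over $j-i>m$. Hence

$$0\le H_m(x)-H(Z_x)\le kn^2\log\coth(\kappa(m+1))\le\epsilon/4\tag{3}$$

for some $m=O(\kappa^{-1}\log(2kn/\epsilon))$. The dynamic program has at most $n\chi^{m+1}$ transitions, and it suffices to evaluate each within $\epsilon/(8n)$. ∎

### A.2 Construction of the Adder

**Notations.** Fix an integer $s\ge2$, and put $\Delta=s^2$ and $A=200$. Asymptotics refer to a depth $d\to\infty$, and constants may depend on $s$.

An *arc* is a piecewise polynomial $C^1$ map $\Gamma:[0,1]\to\mathbb R^2$ that is affine near both ends and has positive horizontal velocity. Its *energy* is $\int_0^1|\Gamma'|^2$. A *fork* is a vertex where three arcs meet with equal speeds at mutual angles of $120^\circ$. A *corner* is a vertex where one arc arrives with slope $1$ and another leaves with slope $-1$, at equal speeds.

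The *entry* of a square is the midpoint of its left side. Let $Q=[0,1]^2$. Divide $[\frac12,1]\times[\frac14,\frac34]$ into $s\times s$ cells, and let $Q_1,\dots,Q_\Delta$ be the squares of side $1/(4s)$ concentric with these cells. Let $a_i$ be the entry of $Q_i$.

**Lemma 5 (Template).** *There is a connected plane graph of arcs in $Q$, consisting of a hub and $\Delta$ wires, with the following properties.*

*(T1) Wire $i$ is one arc from a fork $b_i$ of the hub to $a_i$. The graph meets $Q_i$ only at $a_i$, with velocity $(4As,0)$. It meets $\partial Q$ only at the entry of $Q$, with velocity $(1,0)$. These $\Delta+1$ entries have degree one, and all other vertices are forks or corners.*

*(T2) The hub has total energy less than $1$. Each wire has energy in $(16,17)$.*

*(T3) With energies as lengths, any two entries are joined by a unique shortest path. The shortest paths from the entry of $Q$ contain no corner. The one between $a_i$ and $a_{i'}$ contains exactly one, and this is a bijection between pairs $\{i,i'\}$ and corners.*

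*Proof.* Draw all chords between the points $(i,i^2)$, $0\le i\le\Delta$. Attach a horizontal stub to each point, directed left for $i=0$ and right otherwise. The stubs lie outside the convex hull. Make every crossing a vertex, and mark one further interior point on each chord that does not end at $(0,0)$. With Euclidean lengths as weights, each chord is the unique shortest path between its ends.

Every vertex of degree at least three has edges on both its left and its right. Within a small disc, replace it by a plane tree that merges the left edges, two at a time, into one edge and then splits this edge into the right edges. Give the new edges sufficiently small weights. Each chord has exactly one lift to the new graph, so shortest paths between stub ends remain unique.

Deform the drawing near its vertices, keeping every edge the graph of a function. Give each vertex of degree three one horizontal arm and two arms of slopes $\pm\sqrt3$, and give each marked point the shape of a corner. Scale the weights to have sum less than $1$. Shrink the drawing until each edge has squared length less than its weight, and put the end of the left stub at the entry of $Q$.

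Extend the right stubs horizontally past the hub. Fan them out in the left half of $Q$ into $s$ bundles of $s$ curves, and run each bundle just above one row of squares. In front of each square, the lowest remaining curve of the bundle descends to the entry. These curves are the wires, and each has length less than $4$.

Finally, a curve of length $l$ can be parametrized with prescribed end speeds and with energy arbitrarily close to any number exceeding $l^2$, because the end speeds need only be used on very short intervals. This gives (T2), and it gives (T3) when the hub energies are close enough to the weights. Apart from endpoints and end velocities, all requirements are stable under small perturbations. So the coefficients can be taken in $\mathbb Q(\sqrt3)$. ∎

We also need a *tail* in $Q$. It starts at the entry with velocity $(1,0)$ and follows an arc of energy less than $0.05$ to a corner at $(0.1,0.6)$. It continues along the affine arc with velocity $(\frac12,-\frac12)$, whose energy is $\frac12$.

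**The ideal drawing.** For $0\le j\le d$, set

$$T_j=(2A)^d(16A\Delta)^{d-j},\qquad h_j=d(4As)^j,\qquad D_j=T_jh_j,\qquad \lambda_j=\tfrac12T_jh_j^2 .$$

Then $D_{j+1}=D_j/(4s)$ and $\lambda_{j+1}=A\lambda_j$.

The square $[0,D_0]^2$ has level $0$, and its entry $o$ is the *root*. Each square of level $j<d$ holds a scaled template, whose small squares have level $j+1$. Each of the $B=\Delta^d$ squares of level $d$ holds a scaled tail.

On each arc of level $j$, put points at parameters $0,1/T_j,\dots,1$. The hops between consecutive points have length $\Theta(h_j)$. They have equal length on all arms of a vertex, including the entries where two levels meet. Join consecutive points by *links*, and also link the two neighbours of every corner.

Define the *cost* of a pair of distinct points by

$$c(p,q)=\tfrac12|p-q|^2+\log(1+\eta),$$

so that their correlation is $e^{-c(p,q)}$. Let $\rho$ be the shortest-path distance in the graph of links with these costs. The links of a level-$j$ arc of energy $E$ have total cost $(E+o(1))\lambda_j$.

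Put $\Lambda=\lambda_d/5$. The corner of a tail has $\rho$-distance at most $(18/(A-1)+0.05)\lambda_d<0.15\lambda_d$ from $o$, and its far end has distance at least $0.49\lambda_d$. So the straight part of each tail contains a point $t$ with $|\rho(o,t)-\Lambda|\le h_d^2$. Choose one as the *terminal*. Discard the points beyond $t$, and add a *cap* $t^+$ half a hop beyond $t$, linked to $t$.

Let $P$ be the resulting point set. Then $N=|P|=O(T_0)=e^{O(d)}$, and the definitions give

$$B,\ \ N\log N,\ \ D_0,\ \ h_d^2\ =\ o(\lambda_0),\qquad\qquad \lambda_d=\tfrac12d^2(32A^3\Delta)^d.\tag{4}$$

A *placement* moves each point of level $j$ by at most $Cs^j$, where $C$ is any constant fixed independently of $d$. It keeps the links, while $c$ and $\rho$ are recomputed. All estimates below are uniform over placements.

### A.3 Proof of Some Lemmas

**Lemma 6 (Jumps are expensive).** *In every placement, each cost is $\Omega(d^2)$ and is within a factor $1+o(1)$ of its ideal value. If $p$ and $q$ are not linked, then $c(p,q)\ge1.4\,\rho(p,q)$.*

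*Proof.* Consider the ideal drawing first. Disjoint arcs are at Euclidean distance $\Omega(D_d)$. Indeed, the arcs of a square and its children form one of two fixed patterns up to scale. Deeper descendants stay a fixed fraction of a child's side away from that child's boundary. Distinct squares of level $j$ are at least $D_j$ apart. Since arcs meet at angles of at least $90^\circ$, it also follows that a point of level $j$ is at distance $\Omega(h_j)$ from every other point.

The $\rho$-diameter of $P$ is $O(\lambda_d)=o(D_d^2)$. Thus $c(p,q)\ge2\rho(p,q)$ unless $|p-q|=o(D_d)$. In that case, up to a factor $1-o(1)$, the ratio $c(p,q)/\rho(p,q)$ is bounded as follows.

- If $p,q$ are $i\ge2$ hops apart on one arc, these hops are asymptotically equal vectors. The ratio is at least $i$.
- If $p$ is a cap and $q$ is $i\ge1$ hops before its terminal, the ratio is at least $(i+\frac12)^2/(i+\frac14)\ge\frac95$.
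- Otherwise $p,q$ lie $i,i'\ge1$ hops from a common vertex, on affine arms meeting at an angle $\phi$. The ratio is at least $(i^2+i'^2-2ii'\cos\phi)/(i+i')$. This is at least $2$ for $\phi=180^\circ$ and at least $\frac32$ for $\phi=120^\circ$. For $\phi=90^\circ$, the pair with $i=i'=1$ is linked, and all others give at least $\frac53$.

Since $s^j/h_j\le1/d$, a placement changes every cost, and hence $\rho$, by a factor $1+o(1)$. ∎

Let $K$ be the correlation matrix of a placement, and let $G=K^{-1}$. Call a quantity *negligible* if it and its first derivatives with respect to the heights of the points are $e^{-\Omega(d^2)}$ in absolute value. The off-diagonal entries of $K$ are negligible, and $N=e^{O(d)}$. So every principal submatrix of $K$ has determinant $1$ and inverse $I$, up to negligible terms.

A *route* $\pi$ is a sequence of distinct points. Its steps need not be links, and those that are not are called *jumps*. Let $c(\pi)$ be its total cost. Put $w(\pi)=(-1)^{\#\text{steps}}e^{-c(\pi)}$, and let $J(U)=\det K_{P\setminus U}/\det K$, which is $1$ up to a negligible term. For distinct $p,p',q,q'$,

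$$G_{pq}=\sum_{\pi:\,p\to q}w(\pi)J(\pi),\tag{5}$$

$$G_{pq}G_{p'q'}-G_{pq'}G_{p'q}=\sum_{\pi,\pi'}\pm\, w(\pi)w(\pi')J(\pi\cup\pi').\tag{6}$$

The second sum is over pairs of vertex-disjoint routes from $\{p,p'\}$ to $\{q,q'\}$.

These expansions are classical; see [9] for (5). By Jacobi's identity, each left side is $\pm$ a complementary minor of $K$ divided by $\det K$. Each term in the Leibniz expansion of that minor consists of the stated routes and a permutation of the remaining points.

**Lemma 7 (Wires have almost rank one).** *For distinct $p,q$, we have $|G_{pq}|\le e^{-\rho(p,q)+o(\lambda_0)}$.*

*Moreover, suppose a wire of level $j$ enters a square containing the distinct points $p,p'$. Suppose the distinct points $q,q'$ lie outside this square and outside the interior of the wire. Then*

$$|G_{pq}G_{p'q'}-G_{pq'}G_{p'q}|\le e^{-\rho(p,q)-\rho(p',q')-6.4\lambda_j+o(\lambda_0)}.$$

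*Proof.* The sums (5) and (6) have $e^{O(N\log N)}=e^{o(\lambda_0)}$ terms, so it suffices to bound each term. By Lemma 6, every route from $p$ to $q$ costs at least $\rho(p,q)$. This proves the first claim.

Each link of the wire is a bridge of the link graph, and both routes in (6) must cross the cut it defines. As the routes are disjoint, at least one crosses by a jump. The $\rho$-length of a jump is at least the total cost of the bridges whose cuts it crosses. So the $\rho$-lengths of all jumps sum to at least the cost of the wire, which exceeds $16\lambda_j$.

By Lemma 6, the two routes therefore cost at least $0.4\cdot16\lambda_j$ more than the sum of the $\rho$-distances between their ends. That sum is $\rho(p,q)+\rho(p',q')$ for either matching of the ends, because all four shortest paths traverse the wire. ∎

Each corner $v$ *controls* one pair of points. A hub corner controls the pair $(a_i,a_{i'})$ given by (T3). The corner of a tail with terminal $t$ controls $(t,o)$.

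Let $\pi_v^+$ be the route between this pair that visits every point along the shortest paths of (T3) and, in the second case, along the tail up to $t$. Its only corner is $v$. Let $\pi_v$ be the same route with $v$ skipped. If $v',v''$ are the neighbours of $v$, define

$$\theta_v=-\frac{w(\pi_v^+)}{w(\pi_v)}=\frac{e^{-\langle v'-v,\;v''-v\rangle}}{1+\eta}.\tag{7}$$

**Lemma 8 (Dominant routes).** *The following hold in every placement.*

*(a) The ends $a,b$ of a wire satisfy $|G_{ab}|\ge\frac12e^{-\rho(a,b)}$.*

*(b) If $v$ controls $(p,q)$ and $\theta_v\le2$, then $G_{pq}/w(\pi_v)-(1-\theta_v)$ is negligible.*

*(c) If $v$ controls $(t,o)$, then both $\rho(o,t)$ and $c(\pi_v)$ equal $\Lambda+o(\lambda_0)$.*

*Proof.* For (b), let $F$ be the set of links of $\pi_v$ and $\pi_v^+$. It is a path with one triangle. Let $c_*$ be the smaller cost of these two routes. We use a stability argument in the spirit of [2]. Discount the cost of every pair outside $F$ by the factor $1-\sigma$, where $\sigma\in(0,0.2)$ is a small constant depending only on the template.

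We claim that a cheapest route from $p$ to $q$ still lies in $F$. It has no jump, by Lemma 6 and $1.4(1-\sigma)>1$. So it traverses the same wires as $\pi_v$. In each hub it follows a path of the template. At level $j$, a path of energy $E$ costs $(E+o(1))\lambda_j$ before discounting, whether or not its corners are skipped. By (T3), every path other than the shortest is longer by a fixed factor, so it remains more expensive for small $\sigma$. The route thus follows the shortest paths and meets no corner except $v$. This proves the claim.

It follows that every route $\pi$ from $p$ to $q$ satisfies

$$c(\pi)\ge c_*+\sigma\sum_{e\in\pi\setminus F}c(e).$$

A route with $i$ steps outside $F$ is determined by the ordered list of these steps and at most two choices for each of the $i+1$ remaining stretches. So the routes other than $\pi_v,\pi_v^+$ have total absolute weight at most

$$e^{-c_*}\sum_{i\ge1}2\big(2N^2e^{-\Omega(d^2)}\big)^i=e^{-c_*-\Omega(d^2)}.$$

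Here $e^{-c_*}\le2|w(\pi_v)|$. Differentiating $w(\pi)/w(\pi_v)$ with respect to one height multiplies it by $O(D_0)=e^{O(d)}$. Now (5) gives (b). The same argument, with $F$ the links of the wire, gives (a).

For (c), we have shown that $\rho(o,t)=c_*$. In the ideal drawing the two routes differ in cost by $\log(1+\eta)$, so both cost $\Lambda+O(h_d^2)$. Each has $O(T_j)$ links of level $j$, and a placement changes the cost of such a link by $O(s^jh_j)$. The total change is $O(\sum_js^jD_j)=O(D_0)$. Apply (4). ∎

Put $\tau=e^{-2\Lambda-\lambda_0}$.

**Lemma 9 (Adder).** *Take any placement, and give the terminals nonnegative integer weights $\alpha_t$ with total $\bar\alpha\le7^B$. By moving only corners and caps, and only vertically, one obtains a placement in which every set $S$ of terminals satisfies*

$$\Big|\log\det K_{P\setminus(S\cup\{o\})}-c_0-c_1|S|+\frac{\tau^2}{2}\Big(\sum_{t\in S}\alpha_t-\frac{\bar\alpha}2\Big)^2\Big|\le\tau^2e^{-\lambda_0}.$$

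*Here $c_0$ does not depend on $S$, and $c_1$ does not depend on $S$, the weights, or the placement. The new heights can be computed to $L$ bits in time polynomial in $B$ and $L$.*

*Proof.* **Step 1: tuning.** Let $\gamma$ be the ideal value of $K_{tt^+}^2$. It is the same for all tails, and $\gamma=e^{-o(\lambda_0)}$ by (4). For each cap put $\theta_{t^+}=K_{tt^+}^2/\gamma$.

For a corner or cap $v$ of level $j$, we have $\log\theta_v=O(s^jh_j)$. The derivative of $\log\theta_v$ with respect to the height of $v$ has magnitude $\Theta(h_j)$, as long as $v$ moves by $o(h_j)$. For corners, both facts follow from (7). Also, $\theta_v$ depends on no other corner or cap. So vertical moves of size $O(s^j)$ realize every vector $\theta$ with entries in $[\frac12,\frac32]$, and the heights have bounded derivatives with respect to $\theta$.

Let $R_{pq}=G_{pq}/\sqrt{G_{pp}G_{qq}}$ and $\mu=(1-\tau\bar\alpha/2)^{-1}$. For each hub corner, tail corner, and cap, respectively, we impose

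$$G_{a_ia_{i'}}=0,\qquad R_{to}=\sqrt{\tau\alpha_t},\qquad G_{tt}=\frac{e^{\mu\tau\alpha_t}}{1-\gamma}.\tag{8}$$

Each equation can be written as $\theta_v=1+E_v(\theta)$ with $E_v$ negligible. For the first, this is Lemma 8(b). For the second, it follows from Lemma 8(b) and (c), since $\sqrt{\tau\alpha_t}/|w(\pi_v)|\le e^{-\lambda_0/2+o(\lambda_0)}$.

For the third, $c(t,t^+)=(\frac1{16}+o(1))h_d^2$, while $c(t,q)\ge(\frac14-o(1))h_d^2$ for every other $q$. With $U=P\setminus\{t\}$, the Schur complement formula gives

$$1-1/G_{tt}=K_{tU}K_U^{-1}K_{Ut}=\gamma\,(\theta_{t^+}+\text{negligible}).$$

The value required by (8) is the constant $\gamma+O(\tau\bar\alpha)=\gamma(1+\text{negligible})$.

Hence $\theta\mapsto\mathbf 1+E(\theta)$ maps the cube into itself and contracts the maximum norm by a factor below $\frac12$. Its fixed point solves (8). To compute it, perform $O(L)$ iterations. Each needs one inversion of $K$, at a precision polynomial in $L$ and $D_0=B^{O(1)}$.

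**Step 2: isolation.** Let $t\ne t'$ be terminals, and let the smallest square containing both have level $j$. Let its wires toward $t$ and $t'$ run from $b$ to $a$ and from $b'$ to $a'$, respectively.

Apply Lemma 7 to the first wire and the minor $G_{ta'}G_{ab}-G_{tb}G_{aa'}$. Since $G_{aa'}=0$, Lemma 8(a) gives

$$|G_{ta'}|\le e^{-\rho(t,a')-6.4\lambda_j+o(\lambda_0)}.$$

Next apply Lemma 7 to the second wire and the minor $G_{t't}G_{a'b'}-G_{t'b'}G_{a't}$. Bound its second product using the last display and the first claim of Lemma 7. Since $\rho(t',b')+\rho(a',t)=\rho(t',t)+\rho(a',b')$, Lemma 8(a) gives

$$|G_{tt'}|\le e^{-\rho(t,t')-6.4\lambda_j+o(\lambda_0)}.$$

By (T2), both $b$ and $b'$ are within $\lambda_j+18\sum_{i<j}\lambda_i<1.1\lambda_j$ of $o$. So Lemma 8(c) gives

$$\rho(t,t')\ge\rho(t,b)+\rho(t',b')\ge2\Lambda-2.2\lambda_j-o(\lambda_0).$$

For large $d$, therefore,

$$|R_{tt'}|\le e^{-2\Lambda-4\lambda_0}=\tau e^{-3\lambda_0}.\tag{9}$$

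**Step 3: the determinant.** By Jacobi's identity,

$$\det K_{P\setminus(S\cup\{o\})}=\det K\cdot G_{oo}\prod_{t\in S}G_{tt}\cdot\det R_{S\cup\{o\}}.$$

Write $R_S=I+Y$ and $g=(\sqrt{\tau\alpha_t})_{t\in S}$, and let $z=|g|^2=\tau\sum_{t\in S}\alpha_t$. Then

$$\det R_{S\cup\{o\}}=\det(I+Y)\,\big(1-g^\top(I+Y)^{-1}g\big).$$

The matrix $Y$ has zero diagonal, and $\|Y\|_F\le B\tau e^{-3\lambda_0}$ by (9). Hence

$$\log\det R_{S\cup\{o\}}=\log(1-z)+O(\|Y\|_F^2+z\|Y\|_F)=\log(1-z)+O(\tau^2e^{-2\lambda_0}).$$

By (8), $\sum_{t\in S}\log G_{tt}=c_1|S|+\mu z$, where $c_1=-\log(1-\gamma)$. On $[0,\tau\bar\alpha]$, the function $\mu z+\log(1-z)$ has second derivative $-1+O(\tau\bar\alpha)$, and it is stationary at $\tau\bar\alpha/2$. Taylor's formula completes the proof, because $(\tau\bar\alpha)^3\le\tau^2e^{-2\lambda_0}$. ∎

To fit adders into the transect, group the columns into *bands* of $2\lceil\ell\rceil$ consecutive columns. A band has width $\Theta(1)$ and contains $W=2k\lceil\ell\rceil$ slots.

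**Lemma 10 (Bands).** *The points of the ideal drawing can be assigned to distinct bands, with each point of level $j$ at horizontal distance $O(s^j)$ from its band.*

*Proof.* Process the levels in increasing order. Give a level-$j$ point with abscissa $y$ any free band inside $[y,y+C's^j]$, where $C'$ is a large constant. There are $\Omega(C's^j)$ bands in this interval.

An occupied one was taken by a point of level $i\le j$ with abscissa within $C's^j$ of $y$. For large $d$, this vertical strip meets at most $s^i$ squares of level $i$. Each arc in these squares has $O(1+C's^j/h_i)$ points in the strip, because its horizontal velocity is bounded below. So the number of occupied bands is at most

$$\sum_{i\le j}O\big(s^i(1+C's^j/h_i)\big)=O(s^j+C's^j/d),$$

with a constant independent of $C'$. A free band exists when $C'$ and $d$ are large. ∎

Consider a graph whose edges carry a nonnegative integer weight at each end. A *balancing* gives every edge to one of its ends, so that each node receives exactly half of the total weight at that node.

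**Lemma 11 (Balancing).** *A 3-CNF formula with $\nu$ clauses can be converted in polynomial time into a weighted bipartite graph with $O(\nu)$ nodes, degrees at most $4$, and even node totals at most $6$. A balancing exists if the formula is satisfiable, and every balancing yields a satisfying assignment.*

*Proof.* We start with the standard reduction to not-all-equal constraints. Take one global variable $z$ and a fresh variable $y$ for each clause. Replace $l_1\vee l_2\vee l_3$ by $\mathrm{NAE}(l_1,l_2,y)$ and $\mathrm{NAE}(\bar y,l_3,z)$. Solutions are closed under complementation, and those with $z=0$ project onto the satisfying assignments.

Write each constraint as $y_1+y_2+y_3+y_4=2$, with a fresh Boolean variable $y_4$. Replace each variable by a chain of copies in which consecutive copies sum to $1$, and give each occurrence its own copy of the appropriate parity. There are now $O(\nu)$ equations, each requiring exactly half of its variables to be $1$. Each variable occurs in one, two, or three equations.

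Form the incidence graph of variables and equations, with all weights $1$. Join each variable with $p$ occurrences to a new leaf, by an edge of weight $p$ at the variable and $0$ at the leaf. A variable node is balanced exactly when it receives all its occurrence edges and not the leaf edge, or the leaf edge alone. Read these cases as the values $0$ and $1$. An equation node is then balanced exactly when its equation holds. ∎

### A.4 Proof of Theorem 2

**Parameters.** By (4), we can fix $s$ so large that $\lambda_d\le B^{1+\delta/2}$ for large $d$. Take the least $d$ with $B\ge C_1L^{1-\delta}$, where $C_1$ is a large constant. Then

$$\lambda_d=o(L),\qquad D_0=o(L),\qquad \tau=2^{-o(L)},\qquad \log W=O(B)=o(\lambda_0).\tag{10}$$

**Grouping.** Apply Lemma 11. Split each side of the graph into $W/2$ groups of at most $B/4$ nodes. This is possible for large $C_1$, because $W/2\ge k\ell$.

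Multiply the weights at the $i$-th node of each group by $7^{i-1}$. By uniqueness of base-$7$ expansions, a group receives half of its total weight exactly when each of its nodes does. Contracting the groups gives a bipartite multigraph with $W$ nodes, degrees at most $B$, and node totals at most $7^B$. By König's theorem, it has a proper edge colouring with $B$ colours, computable in polynomial time. Identify the colours with the terminals.

**Slots.** For each group, take a copy of the ideal drawing, translated vertically by its own multiple of $L$. The roots are not admissible locations. All copies of any other point go into the band that Lemma 10 assigns to that point, as follows.

- For an edge of colour $t$ between groups $X$ and $X'$, their two copies of terminal $t$ form one slot. These terminals get the weights at the two ends of the edge.
- Every other point gets its own *forced* slot, whose two locations coincide for now. Terminals of this kind get weight $0$.

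No band needs more than its $W$ slots. Move each point horizontally to the column of its slot. Every copy is now a placement, and we apply Lemma 9 to it.

The construction occupies $O(\ell D_0)\le\lfloor\ell L\rfloor=n$ columns. Make each unused slot a forced slot at a height equal to a fresh multiple of $L$. Finally, round all heights to multiples of $2^{-L}$, and raise the second location of each forced slot by $2^{-L}$.

**The objective.** For paths $x$, let $S_X$ be the set of terminals of copy $X$ that are not visited. A forced slot always counts as visiting its point. Give each edge to the group whose terminal is not visited. Every way of giving the edges to their ends arises from some paths, and $\sum_X|S_X|$ is always the number of edges. With $\bar\alpha_X$ the total weight of group $X$, put

$$\Phi(x)=\sum_X\Big(\sum_{t\in S_X}\alpha_t-\frac{\bar\alpha_X}{2}\Big)^2 .$$

This is a nonnegative integer, and it vanishes exactly at the balancings.

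Undoing the rounding and deleting the covariances between different copies or unused slots changes each entry of $\Sigma_x$ by $O(2^{-L})$. Both matrices have order $kn$ and eigenvalues at least $\eta$. So their log-determinants differ by $O((kn)^22^{-L})$. This is $o(\tau^2)$, by (10) and $kn=2^{o(L)}$.

The errors in Lemma 9 sum to at most $W\tau^2e^{-\lambda_0}=o(\tau^2)$. Thus, uniformly in $x$,

$$H(Z_x)=\text{const}-\frac{\tau^2}{4}\Phi(x)+o(\tau^2).\tag{11}$$

If the formula is satisfiable, some paths have $\Phi=0$. Since $2^{-L}=o(\tau^2)$, all $2^{-L}$-optimal paths then have $\Phi=0$. Lemma 11 turns them into a satisfying assignment. ∎

### A.5 Proof of Corollary 3

**(a)** Given a formula with $\nu$ clauses, take the least $L$ with $k\ell L^{1-\delta/2}\ge\nu$, and apply Theorem 2 with $\delta/2$. Run the supposed algorithm and test the assignment it yields. This decides satisfiability in $2^{O(k\ell L^{1-\delta})}\nu^{O(1)}=2^{o(\nu)}$ time, contradicting ETH.

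**(b)** Concatenate $2^{L+1}$ copies of the instance in (a), shifted vertically to be at distance at least $L$ from each other. The result has $n=2^{\Theta(L)}$ columns and lies on a grid with $2^{O(L)}$ rows. Covariances between copies change the objective by at most $2^{O(L)}e^{-L^2/2}=o(1)$.

Paths with total loss at most $1$ are therefore $2^{-L}$-optimal in some copy, and we test every copy. The extra time factor is $2^{O(L)}$. This is $2^{o(\nu)}$, because $k\ell=\Omega(L)$.

**(c)** For fixed $k$ and $\ell$, the bound (1) is $O(n^2e^{-m^2/\ell^2})$. On the instances of Theorem 2, $n=\Theta(L)$, so the bound is below $2^{-L}$ for some $m=O(\sqrt L)$. Either of the stated running times would be at most $2^{O(L^{1-\delta/2})}|\mathcal I|^{O(1)}$ on these instances. The proof of (a), with $\delta/2$ in place of $\delta$, rules this out. ∎

## Appendix B. Mutual Information-Based Path Planning

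### B.1 Proof of Theorem 4

The unobserved locations $u$ also select one location from every slot, so (3) applies to them. By (2), $H_m(x)+H_m(u)-H(Z_{\mathcal D})$ exceeds $I(Z_x;Z_u)$ by an amount in $[0,\epsilon/2]$. This gives the upper bound.

For the lower bound, passing from $x$ to $u$ gives every edge to its other end. This changes the sign of each bracket in $\Phi$, so $\Phi(u)=\Phi(x)$. By (2) and (11),

$$I(Z_x;Z_u)=\text{const}-\frac{\tau^2}{2}\Phi(x)+o(\tau^2).$$

The proofs of Theorem 2 and Corollary 3 now apply, with (2) used to separate the copies in part (b). For part (c), the bound of [3, Theorem 4] with $2k$ locations per column is also $O(n^2e^{-m^2/\ell^2})$ for fixed $k$. ∎
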